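\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\avg}{avg}

\title{How Large Can a Connected Zero-Effect Region Be?\\
Three Phases for Randomization Inference\\ on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests can bound the size of the largest nearest-neighbour
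region in which a treatment has no effect. We remove the restriction on
shape and allow every connected set in a graph on the units. We construct an
upper confidence bound for the largest connected zero-effect region that is
valid in finite samples for arbitrary potential outcomes. We then ask how
small any valid bound can be when outcomes are independent and identically
distributed within each arm, with a common support. In the worst case over
graphs of maximum degree $D$, the answer has three phases: logarithmic,
polynomial and linear in the sample size $n$. We locate both phase boundaries
exactly. In the polynomial phase our bound is at most
$n^{\gamma/(1+\gamma)+o(1)}$, where $\gamma$ is such that the power mean of
order $-\gamma$ of the two outcome densities integrates to $1/(D-1)$. The
method does not need to know these densities. The exponent is optimal
whenever it is at most $1/2$. It is optimal throughout the phase for balanced
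experiments with symmetric outcome models, which include Gaussian shifts. The
upper bound counts small patches in which the treatment appears to work
backwards. The lower bound hides a long unaffected path by adjusting the
potential outcomes of the units around it.
\end{abstract}

\section{Introduction}

A treatment that works on average may still do nothing for a large group of
similar people. \citet{li2026} proposed to measure the reach of a treatment
by an upper confidence bound for the size of the largest such group. Their
candidate groups are the at most $n^2$ nearest-neighbour regions of the
sample, and their bound is valid by randomization alone. They point out, in
discussing rectangles, that excluding large zero-effect regions of one shape
says little about other shapes. This also applies to nearest-neighbour
regions. A thin curved band can hold many unaffected units without containing
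a large neighbourhood.

A formulation that makes no choice of shape joins similar units by edges and
calls every connected set a region. The graph could be a grid of covariate
values, a mutual nearest-neighbour graph, or a network recorded before
treatment. There are then exponentially many regions. Some of them pass
through exactly those units whose outcomes happen to look unaffected, so it
is not clear that a useful bound exists.

Existing design-based methods do not settle this question. Extensions of the
test of \citet{fisher1935} give inference for quantiles of individual effects
\citep{caughey2023}, and \citet{du2026} show that such inference can attain
the sharp bounds given the marginal distributions. These methods concern how
many units have a given effect. When the two outcome distributions overlap,
a positive fraction of unaffected units cannot be excluded, so counting them
gives only a bound of order $n$. Work on detecting an anomalous path or
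cluster in a graph is closer in its geometry
\citep{ariascastro2008,ariascastro2013}. For example,
\citet{massoulie2019} show that a path planted in a supercritical sparse
random graph becomes detectable at length $\sqrt n$. In those problems the
data away from the planted set keep a specified distribution. A randomization
bound must remain valid whatever the outcomes outside the region are.

\medskip\noindent\textbf{Contributions.}
We give a finite-sample valid bound for connected regions and characterize
how small such a bound can be. Suppose that control and treated outcomes are
drawn independently across units from densities $f_0$ and $f_1$ with a common
support, and let $\pi_0$ and $\pi_1$ be the assignment probabilities. Define
the affinity
\begin{equation}\label{eq:rho}
\rho(\gamma):=\int\bigl(\pi_0f_0^{-\gamma}+\pi_1f_1^{-\gamma}\bigr)^{-1/\gamma},
\qquad 0<\gamma<\infty .
\end{equation}
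It decreases from $\rho(0):=\int f_0^{\pi_0}f_1^{\pi_1}$ to
$\rho(\infty):=\int\min(f_0,f_1)$. In the worst case over graphs of maximum
degree $D\ge3$, the smallest valid bound has size
\[
\begin{cases}
\Theta(\log n), & (D-1)\rho(0)<1,\\
n^{\gamma/(1+\gamma)+o(1)}, & (D-1)\rho(\gamma)=1,\\
\Theta(n), & (D-1)\rho(\infty)>1.
\end{cases}
\]
This is Theorem~\ref{thm:phases}. One part of it needs a further condition:
for $\gamma>1$, the matching lower bound in the middle line assumes a
balanced design and a symmetric outcome model. A shift of Gaussian, logistic
or Student noise is symmetric in the required sense.

In Section~\ref{sec:method}, we construct the bound. A large unaffected
region must contain, by the luck of the assignment, small patches in which
the treatment seems to have a strongly reversed effect. If few such patches
occur anywhere in the sample, no large unaffected region exists. A packing
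argument reduces regions of all shapes to patches that are hardly more
numerous than paths, which gives the exact exponent.

In Section~\ref{sec:theory}, we state the upper and lower bounds. The upper
bound allows unknown outcome densities that vary continuously with the
covariates, together with a true zero-effect region. The lower bound applies
to every valid method, including one that knows $f_0$ and $f_1$. For
exponents above $1/2$ we do not simply plant an unaffected path. We also
alter the affected units so as to cancel the trace that the path leaves in
the data. For exponents up to $1/2$, the same formula holds for sparse
Erd\H{o}s--R\'enyi graphs, with the mean degree in place of $D-1$. All proofs
are in Appendix~\ref{app:proofs}.

\section{From randomization tests to connected regions}\label{sec:method}

\subsection{Preliminary: target and validity}

Unit $i\in[n]$ has covariates $W_i\in\mathbb R^d$, real potential outcomes
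$Y_i(0)$ and $Y_i(1)$, an assignment $Z_i\in\{0,1\}$, and an observed outcome
$Y_i=Y_i(Z_i)$. Fix $\pi_1\in(0,1)$, and put $\pi_0=1-\pi_1$ and
$\pi_*=\min(\pi_0,\pi_1)$. All theorems cover two designs. In the Bernoulli
design, the $Z_i$ are independent with mean $\pi_1$. In the completely
randomized design, $\pi_1n$ is an integer and a uniformly chosen set of that
size is treated. Throughout, $n\ge3$.

Let $G$ be a graph on $[n]$, fixed before assignment, with degrees at most
$D$, where $D\ge3$. A set is connected if it induces a connected subgraph.
The target is
\[
K_0:=\max\{|B|:\ B\text{ is connected and }Y_i(1)=Y_i(0)\text{ for all }i\in B\},
\]
with $K_0=0$ if every unit is affected. Fix $\alpha\in(0,1)$. A possibly
randomized statistic $U$ is \emph{valid} if $\P\{U\ge K_0\}\ge1-\alpha$ for
every fixed collection of potential outcomes.

\subsection{Skeletons}

Testing all connected sets of a given size would be wasteful, because they
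can be exponentially more numerous than paths. Paths alone do not suffice,
because a large connected set can have a small diameter. We use trees that
branch rarely.

\begin{definition}[Skeleton]
Fix an integer $r\ge2$. A \emph{skeleton} is a list of distinct units that
starts with a root and is extended by appending branches. A branch is a path
of $r$ new units whose first unit is adjacent to a unit already listed,
called its attachment point. The positions of successive attachment points in
the list are nondecreasing. The last branch may have fewer than $r$ units.
\end{definition}

Every initial segment of a skeleton is a skeleton. For $A\subseteq[n]$, let
$\partial A$ be the set of units outside $A$ with a neighbour in $A$. Put
$H:=(D+1)D^r$.

\begin{lemma}[Packing]\label{lem:packing}
Let $B$ be connected, $A\subseteq[n]$ and $m\ge1$. For some $J\ge0$, the set
$B\setminus A$ contains $J$ disjoint skeletons with $m$ units each, and
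\[
|B|\le|A|+Hm\,(1+|\partial A|+J).
\]
\end{lemma}

It therefore suffices to bound the number of disjoint unaffected skeletons.
The set $A$ lets us put aside a region that may really be unaffected. The
case $A=\emptyset$ contains the main idea.

\subsection{Bounding the size of connected zero-effect regions}

A \emph{score} is a positive function $e(w,y,z)$ with
$\pi_0e(w,y,0)+\pi_1e(w,y,1)=1$ for all $w$ and $y$. Write
$e_i=e(W_i,Y_i,Z_i)$. If unit $i$ is unaffected, then $Y_i$ is fixed and
$e_i$ has mean one, so it is an e-value \citep{vovk2021}. Fix a score, a
branch length $r$, a drift $\delta\in(0,1]$, a threshold $\ell>0$ and a set
$A$. We define two bounds.

\paragraph{The direct bound.}
Fix $m\in[n]$. If every skeleton $T\subseteq A^c$ with $m$ units has
$\prod_{i\in T}e_i\ge\exp(\ell)$, report
\begin{equation}\label{eq:direct}
|A|+Hm\,(1+|\partial A|).
\end{equation}
Otherwise report $n$. This is the maximum $p$-value argument of
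\citet{li2026}, applied to skeletons. It is useful when the score favours the
true effect and that effect is strong.

\paragraph{The reversal bound.}
Fix a level $x\in\{2,\dots,n\}$, and let
$m=\lceil\log(2x)/\log(1+\delta)\rceil$. Mark a unit if it is the root of a
skeleton $T\subseteq A^c$ with at most $m$ units such that
\[
V_T:=\prod_{i\in T}(1+\delta)e_i\ \ge\ x .
\]
Let $M$ be the number of marked units, and report
\begin{equation}\label{eq:reversal}
|A|+Hm\left\{1+|\partial A|+\frac{4x}{\pi_*}(M+4\ell)\right\}.
\end{equation}
Here the useful scores bet \emph{against} the true effect, so affected units
are seldom marked. By contrast, an unaffected skeleton with $m$ units has its
root marked with probability at least $\pi_*/(2x)$ under the Bernoulli
design, whatever its outcomes are. This is a finite-sample relative of the
theory of maximal segmental sums \citep{karlin1992}. The drift makes the
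statement true even for outcomes at which the score equals one.

\paragraph{Combining the bounds.}
Let $\cE$ be the countable set of scores for which $\pi_1e(w,y,1)$ takes
rational values and is constant on the cells of a finite grid in
$\mathbb R^{d+1}$ with rational cut points. Enumerate the triples
$(e,r,\delta)$ with $e\in\cE$, $r\ge2$ and rational $\delta\in(0,1]$. Fix in
advance a family $\cA$ of subsets of $[n]$ that contains $\emptyset$. For the
$j$th triple use
\[
\ell=\log\{2n(n+1)|\cA|\,j(j+1)/\alpha\}.
\]
Let $\widehat U$ be the minimum of $n$ and all the bounds above, taken over
$j\le n$, $A\in\cA$, and the permitted values of $m$ and $x$.

\begin{theorem}[Validity]\label{thm:validity}
For every graph with degrees at most $D$ and all fixed covariates and
potential outcomes, $\P\{\widehat U\ge K_0\}\ge1-\alpha$.
\end{theorem}

The family $\cA$ affects only power. The target $K_0$ ranges over all
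connected sets for every choice of $\cA$.

\section{Theory}\label{sec:theory}

\subsection{Setup}

We say that $G$ has \emph{path growth} $b\ge1$, with constant $C_G\ge1$, if
for every $l$ at most $C_Gb^l$ self-avoiding paths with $l$ edges start at
any one unit. One can always take $b=D-1$ and $C_G=2$. We condition on the
graph and the covariates. Densities are taken with respect to a fixed
$\sigma$-finite measure on $\mathbb R$, so outcomes may be discrete.

\begin{assumption}[Outcome model]\label{ass:model}
The covariates lie in a fixed compact set $\cW\subset\mathbb R^d$. For some
$A\in\cA$, the pairs $(Y_i(0),Y_i(1))$ with $i\notin A$ are mutually
independent and independent of the assignment, and $Y_i(z)$ has density
$f_z(\cdot\mid W_i)$. The maps $w\mapsto f_z(\cdot\mid w)$ are continuous in
$L^1$. For each $w$, the two densities are positive on the same set.
\end{assumption}

Nothing is assumed about outcomes in $A$, or about the dependence between the
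two potential outcomes of a unit. Let $\rho_w(\gamma)$ be the affinity
\eqref{eq:rho} of the two densities at $w$, with the integral taken over
their common support. Write $\rho(\gamma)=\sup_{w\in\cW}\rho_w(\gamma)$.

The \emph{homogeneous model} is the case $\cA=\{\emptyset\}$ with distinct
densities $f_0$ and $f_1$ that do not depend on $w$. In this model $\rho$ is
continuous, strictly decreasing and positive on $[0,\infty]$, by the power
mean inequality and dominated convergence.

\subsection{Power analysis}

Let $\ell_n:=\log(n|\cA|)$, and fix a failure probability $\zeta\in(0,1)$.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{ass:model} holds and $G$ has path growth $b$.
\begin{enumerate}
\item[(a)] If $b\rho(0)<1$, then with probability at least $1-\zeta$,
\[
\widehat U\le|A|+C(1+|\partial A|)\,\ell_n .
\]
\item[(b)] If $b\rho(\gamma)<1$ for some $\gamma\in(0,\infty)$, then with
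probability at least $1-\zeta$,
\[
\widehat U\le|A|+C\left\{|\partial A|+n^{\gamma/(1+\gamma)}\,\ell_n^{1/(1+\gamma)}\right\}\log n .
\]
\end{enumerate}
The constant $C$ depends on the densities and on
$D,b,C_G,\pi_1,\alpha,\zeta,\gamma$. It does not otherwise depend on $n$, $G$,
$A$ or $\cA$.
\end{theorem}

The exponent $\kappa=\gamma/(1+\gamma)$ has a short explanation. Up to
logarithms, an unaffected region of size $k$ produces at least $k/x$ marks at
level $x$. With a suitable score, all the affected units together produce
$O(nx^{-1/\kappa})$ marks. These run out at $x\approx n^\kappa$, so a region
much larger than $n^\kappa$ would be noticed.

If $A$ is connected and is the set of unaffected units, then $|A|=K_0$ and
the theorem bounds the excess $\widehat U-K_0$. Taking $\cA$ to consist of
$\emptyset$ and the nearest-neighbour regions gives $\ell_n=O(\log n)$. The
true region can also have an arbitrary shape. A connected set is determined
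by its boundary and any one of its units. So if $\cA$ consists of $\emptyset$
and all connected sets with $|\partial A|\le s$, where $1\le s\le n$, then
$\ell_n=O(s\log n)$, and part (b) gives
\[
\frac{\widehat U-K_0}{n}\lesssim\Bigl(\frac sn\Bigr)^{1/(1+\gamma)}\log^2n .
\]

We next show that the exponent cannot be improved. Exponents above $1/2$
require the following condition.

\begin{assumption}[Symmetry]\label{ass:sym}
The design has $\pi_1=1/2$, and $(f_0/f_1)(Y_i(1))$ has the same distribution
as $(f_1/f_0)(Y_i(0))$.
\end{assumption}

In a balanced experiment, this holds for every shift of a positive symmetric
density. It also holds for binary outcomes with success probabilities $q$ and
$1-q$, where $0<q<1/2$.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider the homogeneous model, and let $\gamma\in(0,\infty)$ satisfy
$(D-1)\rho(\gamma)>1$. If $\gamma>1$, suppose also that
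Assumption~\ref{ass:sym} holds. For every $\varepsilon>0$ there are graphs
$G_n$ on $[n]$, with degrees at most $D$, such that
\[
\P\bigl\{U\ge n^{\gamma/(1+\gamma)-\varepsilon}\bigr\}\ge1-\alpha-o(1),
\]
uniformly over all bounds $U$ that are valid for $G_n$.
\end{theorem}

To combine the two results, suppose $\alpha+\zeta<1$ and define, under the
homogeneous model,
\[
\mathcal U_n:=\max_G\ \inf_{U\text{ valid for }G}\ \inf\{u:\P(U\le u)\ge1-\zeta\}.
\]
The maximum is over graphs on $[n]$ with degrees at most $D$, and $U$ may
depend on $f_0$ and $f_1$. For a constant nonzero effect we have $K_0=0$, so
$\mathcal U_n$ is the smallest attainable excess.

\begin{theorem}[Three phases]\label{thm:phases}
Consider the homogeneous model, and let $b=D-1$.
\begin{enumerate}
\item[(i)] If $b\rho(0)<1$, then $\mathcal U_n=\Theta(\log n)$.
\item[(ii)] If $b\rho(\infty)\le1\le b\rho(0)$, let $\gamma_*\in[0,\infty]$
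solve $b\rho(\gamma_*)=1$, and put $\kappa_*=\gamma_*/(1+\gamma_*)\in[0,1]$.
If $\kappa_*\le1/2$ or Assumption~\ref{ass:sym} holds, then
\[
\mathcal U_n=n^{\kappa_*+o(1)} .
\]
Otherwise $n^{1/2-o(1)}\le\mathcal U_n\le n^{\kappa_*+o(1)}$.
\item[(iii)] If $b\rho(\infty)>1$, then $\mathcal U_n=\Theta(n)$.
\end{enumerate}
The single procedure $\widehat U$ attains all of these upper bounds.
\end{theorem}

For example, take a balanced experiment with Gaussian outcomes and a constant
effect of $\Delta>0$ standard deviations. Then $\rho(0)=e^{-\Delta^2/8}$ and
$\rho(\infty)=2\Phi(-\Delta/2)$. For $D=3$ the phase boundaries are
$\Delta=2\Phi^{-1}(3/4)\approx1.35$ and $\Delta=\sqrt{8\log2}\approx2.35$.
The simulations of \citet{li2026} use $\Delta=2$, which lies between them. At
that effect size $3\rho(\infty)<1$, so Theorem~\ref{thm:upper}(b) also
applies to the square grid.

The quantity $-\log\rho(\gamma)$ is the R\'enyi divergence of order
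$1+\gamma$ between the data of a suitably chosen unaffected unit and those of
a unit from the model; see \eqref{eq:beta}. At $\gamma=0$, the condition
$b\rho(0)=1$ equates a Kullback--Leibler divergence with $\log b$. This is
the form of the threshold for detecting a path in a tree
\citep{ariascastro2008}, and a related affinity threshold governs planted
matchings \citep{ding2023}. At $\gamma=\infty$, the condition is the site
percolation threshold. Theorem~\ref{thm:phases} shows that the orders in
between determine the size of the bound.

Every graph in Theorem~\ref{thm:lower} is a fixed-radius graph of covariates
in a high enough dimension: take points whose Gram matrix is $D$ times the
identity plus the adjacency matrix. These graphs are specially constructed.
The next result shows that exponents up to $1/2$ also occur in typical sparse
networks.

\begin{theorem}[Random graphs]\label{thm:er}
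Consider the homogeneous model. Let $G$ be an independent
Erd\H{o}s--R\'enyi graph with edge probability $b/n$, where $b\rho(\gamma_*)=1$
for some $\gamma_*\in(0,\infty)$, and put $\kappa_*=\gamma_*/(1+\gamma_*)$.
Compute $\widehat U$ with $D$ equal to the larger of $3$ and the maximum
degree of $G$. For every $\varepsilon>0$, and every $U$ that is valid for
each graph,
\[
\P\{\widehat U\le n^{\kappa_*+\varepsilon}\}\to1,
\qquad
\P\bigl\{U\ge n^{\min(\kappa_*,1/2)-\varepsilon}\bigr\}\ge1-\alpha-o(1).
\]
Here the probabilities include the randomness of $G$.
\end{theorem}

\section{Discussion}

Randomization alone can exclude large connected zero-effect regions of every
shape. In the homogeneous model it does so whenever the overlap
$\rho(\infty)$ is less than the reciprocal of the path growth. Over graphs of
bounded degree this threshold is sharp. For weaker effects, a restriction on
shape such as that of \citet{li2026} is necessary in the worst case. In the
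intermediate range, the information comes from the absence of rare reversals.

Our results concern exponents and phase boundaries. The constants in
\eqref{eq:direct} and \eqref{eq:reversal} are conservative, and we have not
studied the method numerically. For a fixed triple $(e,r,\delta)$, each
reversal bound examines polynomially many skeletons, but the degree of the
polynomial can be large.

Three questions remain open. We do not know whether symmetry can be dropped
when $\kappa_*>1/2$, although Remark~\ref{rem:conditional} removes it for
bounds that are valid conditionally on the assignments of the affected units.
We do not know whether random graphs attain exponents above $1/2$. Finally,
Theorem~\ref{thm:upper} applies to lattices of fixed dimension, but we do not
claim that its exponent is optimal for them.

\appendix
\section{Technical proofs}\label{app:proofs}

We calculate under the Bernoulli design and transfer the results to complete
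randomization as follows. For a set $S$ of $m$ units, the probability of
$Z_S=z$ under complete randomization, divided by its probability under the
Bernoulli design, is
\begin{equation}\label{eq:ratio}
\frac{\P\{\mathrm{Bin}(n-m,\pi_1)=\pi_1n-\sum_iz_i\}}{\P\{\mathrm{Bin}(n,\pi_1)=\pi_1n\}}
\le
\begin{cases}
n+1, & \text{always},\\
C(\pi_1,\eta), & \text{if }m\le(1-\eta)n,\ \eta>0 .
\end{cases}
\end{equation}
The first bound, also used by \citet{li2026}, holds because $\pi_1n$ is a
mode. For the second, Stirling's formula shows that the numerator is
$O((\eta n)^{-1/2})$ and the denominator is of order $n^{-1/2}$. Constants
$C$ may change from line to line.

\subsection{Validity}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
\textbf{1. One skeleton.}
Let $S$ be connected, with at least $h:=mD^r$ units. Start a list $T$ at any
unit of $S$. While it is possible, append a branch of $r$ units from
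$S\setminus T$, using the earliest possible attachment point. A unit that
admits no branch at one stage admits none later, so the attachment positions
are nondecreasing. At the end, every unit of $S$ is within distance $r-1$ of
$T$ in the subgraph induced by $S$, since otherwise a shortest path from $T$
would supply another branch. Hence $|S|\le D^r|T|$, and so $|T|\ge m$. Keep
the first $m$ units.

\textbf{2. Many skeletons.}
Let $S$ be any connected set, and root a spanning tree of $S$. While at least
$h$ units remain, remove the subtree of a deepest vertex whose subtree has at
least $h$ units. This subtree has at most $1+D(h-1)\le Dh$ units, and it
contains a skeleton with $m$ units by part~1. If $j$ subtrees are removed,
then $|S|\le jDh+h\le Hm(j+1)$.

\textbf{3. Removing $A$.}
If $B$ meets $A$, each component of $B\setminus A$ contains a unit of
$\partial A$. Otherwise there is one component. Apply part~2 to these at most
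$1+|\partial A|$ components and add the results.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:validity}]
Assume $K_0>0$, and fix an unaffected connected set $B$ of size $K_0$. We
show that each single bound is less than $|B|$ with probability at most
$\exp(-\ell)$ under the Bernoulli design. Let $T_1,\dots,T_J$ be the
skeletons from Lemma~\ref{lem:packing}. They do not depend on the assignment.
The $e_i$ with $i\in B$ are independent, have mean one, and are at most
$1/\pi_*$.

\textbf{1. The direct bound.}
If $J=0$, then \eqref{eq:direct} is at least $|B|$. If $J\ge1$, an error
requires $\prod_{i\in T_1}e_i\ge\exp(\ell)$. By Markov's inequality, this has
probability at most $\exp(-\ell)$.

\textbf{2. The chance of a reversal.}
Fix one of the skeletons. Let $E_t$ be the product of the scores of its first
$t$ units, and let $V_t=(1+\delta)^tE_t$. Let $\tau$ be the first $t\le m$
with $V_t\ge x$, and $\tau=\infty$ if there is none. Since
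$(1+\delta)^m\ge2x$, the event $E_m\ge1/2$ implies $\tau\le m$. On
$\{\tau\le m\}$ we have $E_\tau\le V_{\tau-1}/\pi_*\le x/\pi_*$. As $(E_t)$
is a martingale with mean one,
\[
\frac12\le\E\bigl[E_m\one\{E_m\ge\tfrac12\}\bigr]
\le\E\bigl[E_m\one\{\tau\le m\}\bigr]
=\E\bigl[E_\tau\one\{\tau\le m\}\bigr]
\le\frac{x}{\pi_*}\,\P\{\tau\le m\}.
\]
When $\tau\le m$, the root of the skeleton is marked.

\textbf{3. The reversal bound.}
By part~2, $M$ is at least a sum of $J$ independent indicators with total
mean $\mu\ge J\pi_*/(2x)$. If $\mu\ge8\ell$, a Chernoff bound gives
$\P\{M<\mu/2\}\le\exp(-\mu/8)\le\exp(-\ell)$. So in all cases
$\mu\le2M+8\ell$ with probability at least $1-\exp(-\ell)$. On this event
$J\le4x(M+4\ell)/\pi_*$, and \eqref{eq:reversal} is at least $|B|$.

\textbf{4. Combining the bounds.}
The $j$th triple contributes at most $2n|\cA|$ bounds. By \eqref{eq:ratio},
under either design each fails with probability at most $(n+1)\exp(-\ell)$.
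The total is at most $\sum_j\alpha/\{j(j+1)\}\le\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\textbf{1. Counting skeletons.}
A skeleton with $m$ units has $s=\lceil(m-1)/r\rceil\le m/r+1$ branches. Its
attachment positions form a nondecreasing sequence in $[m]$. The number of
such sequences is
\begin{equation}\label{eq:shapes}
\binom{m+s-1}{s}\le r^s(1-1/r)^{-m},
\end{equation}
because $\sum_{s\ge0}\binom{m+s-1}{s}t^s=(1-t)^{-m}$ for $0<t<1$. Given the
root and these positions, there are at most $C_G^sb^{m-1}$ choices of
branches. Thus the number of skeletons with $m$ units is at most
\begin{equation}\label{eq:count}
C_Gr\,n\,b_r^m,\qquad b_r:=\frac{b\,(C_Gr)^{1/r}}{1-1/r},
\end{equation}
and $b_r\to b$ as $r\to\infty$.

\textbf{2. Choosing a score.}
Let $\E_w$ denote expectation for a unit outside $A$ with covariate $w$. For
$t<1$ with $t\ne0$, consider the score $e=f_z^t/(\pi_0f_0^t+\pi_1f_1^t)$,
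with the densities evaluated at $w$ and with $e=1$ off their support. With
$p=1-1/t$,
\[
\E_we^{\,p}=\int\sum_z\pi_zf_z^{\,t}\,(\pi_0f_0^t+\pi_1f_1^t)^{-p}
=\int(\pi_0f_0^t+\pi_1f_1^t)^{1/t}=:\Psi_w(t).
\]
For (b), take $t=-\gamma$. Then $p=1+1/\gamma$ and
$\Psi_w(t)=\rho_w(\gamma)<1/b$. For (a), $\Psi_w(t)$ decreases to $\rho_w(0)$
as $t\downarrow0$. For $t>0$ it is continuous in $w$, since the integrand is
a continuous function of $(f_0,f_1)$ bounded by $f_0+f_1$. The open sets
$\{w:\Psi_w(t)<1/b\}$ therefore increase to $\cW$. By compactness one
$t\in(0,1)$ works for all $w$, and then $p<0$.

We now replace this score by one in $\cE$. Fix $w$. By dominated convergence,
the score $(1-\eta)e+\eta$ still has $p$th moment below $1/b$ for small
$\eta>0$. For this score, $\pi_1e(\cdot,1)$ takes values in a compact
subinterval of $(0,1)$. Approximate it, in $(f_0+f_1)$-measure, by rational
step functions of $y$ with values in a slightly larger compact subinterval.
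By bounded convergence, some such step score has $p$th moment below $1/b$.
Its $p$th power is bounded, so this remains true, with a margin, in a
neighbourhood of $w$. Cover $\cW$ by finitely many such neighbourhoods.
Choose a rational grid fine enough that each cell meets $\cW$ inside one of
them. This gives $e\in\cE$ with
\[
q:=\sup_{w\in\cW}\E_we^{\,p}<1/b .
\]
Choose $r$ and a rational $\delta$ with $b_r(1+\delta)^{|p|}q<1$. The triple
$(e,r,\delta)$ has a fixed index, so it is used for all large $n$, with
$\ell\le C\ell_n$. Since $\widehat U\le n$, smaller $n$ are covered by
enlarging $C$.

\textbf{3. Part (a).}
Here $p<0$. By Markov's inequality, \eqref{eq:count} and \eqref{eq:ratio},
the probability that some skeleton $T\subseteq A^c$ with $m$ units has
$\prod_{i\in T}e_i<\exp(\ell)$ is at most
\[
(n+1)\,C_Gr\,n\,(b_rq)^m\exp(|p|\ell).
\]
This is at most $\zeta$ for $m=\lceil C\ell_n\rceil$, and \eqref{eq:direct}
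gives the claim. If this $m$ exceeds $n$, the claim follows from
$\widehat U\le n$.

\textbf{4. Part (b).}
We may assume $\ell_n<n$, as the claim is otherwise trivial. Take
$x=\lceil(n/\ell_n)^{1/p}\rceil\in\{2,\dots,n\}$. The skeletons involved have
$O(\log n)$ units, so the second bound in \eqref{eq:ratio} applies to each of
them for large $n$. Hence
\[
\E M\le x^{-p}\sum_T\E V_T^{\,p}
\le Cnx^{-p}\sum_{l\ge1}\{b_r(1+\delta)^pq\}^l\le C\ell_n .
\]
With probability at least $1-\zeta$ we have $M\le C\ell_n/\zeta$. Substitute
this and $m\le C\log n$ into \eqref{eq:reversal}, and use
$1/p=\gamma/(1+\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Setup.}
Put $b=D-1$ and $\lambda=1+\gamma$. Let
$\nu=(\pi_0f_0^{-\gamma}+\pi_1f_1^{-\gamma})^{-1/\gamma}/\rho(\gamma)$, which
is a probability density. An unaffected unit whose outcome is drawn from
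$\nu$ has likelihood ratio
\[
L_i:=\nu(Y_i)/f_{Z_i}(Y_i)
\]
relative to the model. Unless stated otherwise, expectations refer to the
homogeneous model with the Bernoulli design. The $L_i$ are then independent,
with
\begin{equation}\label{eq:beta}
\E L_i=1,\qquad
\beta:=\E L_i^\lambda
=\int\nu^{1+\gamma}(\pi_0f_0^{-\gamma}+\pi_1f_1^{-\gamma})
=\rho(\gamma)^{-\gamma}<b^{\lambda-1}.
\end{equation}
We use the following consequence of the Marcinkiewicz--Zygmund inequality.
For independent centred variables $\xi_j$,
\begin{equation}\label{eq:mz}
\Bigl\|\sum_j\xi_j\Bigr\|_{L^\lambda}
\le C_\lambda\Bigl(\sum_j\|\xi_j\|_{L^\lambda}^{\lambda'}\Bigr)^{1/\lambda'},
\qquad\lambda':=\min(\lambda,2).
\end{equation}

\paragraph{Roadmap.}
Part~1 reduces the theorem to finding a weighted sum of path likelihood
ratios that is close to one. Part~2 defines networks that carry such sums.
Parts~3 and~4 build a first network with bounded $\lambda$th moments; this is
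the only place where the inequality in \eqref{eq:beta} is used. Parts~5 and~6
place $R$ copies of a network in parallel, and then about $R^{\lambda-1}$
copies of the result in series. This multiplies the path length by about
$R^{\lambda-1}$ and the number of units by about $R^\lambda$. Part~7 iterates
the step to obtain the exponent $(\lambda-1)/\lambda$. The recursive use of
series and parallel composition is in the spirit of \citet{moore1956}.

\paragraph{1. From likelihood ratios to potential outcomes.}

\begin{lemma}\label{lem:realise}
Fix a graph and $\eta>0$, and let
\begin{equation}\label{eq:form}
X=\sum_Bg_B\bigl((L_j)_{j\notin B}\bigr)\prod_{i\in B}L_i,
\end{equation}
where $B$ ranges over connected sets with at least $k$ units and the $g_B$
are nonnegative and integrable. Suppose that $X$ depends on the data of at
most $(1-\eta)n$ units. Suppose also that the $g_B$ are constants or that
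Assumption~\ref{ass:sym} holds. Then, under either design, every valid $U$
satisfies
\[
\P\{U\ge k\}\ge1-\alpha-C(\pi_1,\eta)\,\E|X-1| .
\]
\end{lemma}

\begin{proof}
We define a finite measure on potential outcomes as a sum over $B$. For
$i\in B$, draw $Y_i(0)=Y_i(1)$ independently from $\nu$. If $g_B$ is
constant, draw the other units from the model and give this component the
weight $g_B$.

Suppose instead that Assumption~\ref{ass:sym} holds. Then
$\nu/f_1=\phi(f_0/f_1)$ and $\nu/f_0=\phi(f_1/f_0)$ for a single function
$\phi$. So the law of $(\nu/f_z)(Y(z))$ is the same for $z=0$ and $z=1$. Draw
$t_j$, $j\notin B$, independently from this law, and weight the draw by
$g_B((t_j)_{j\notin B})$. For each $z$, draw $Y_j(z)$ from $f_z$
conditionally on $(\nu/f_z)(Y_j(z))=t_j$. Then $L_j=t_j$ whichever treatment
unit $j$ receives.

In both cases $K_0\ge k$ almost everywhere. Moreover, for every fixed
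assignment $z$, the observed outcomes have density $X\prod_if_{z_i}(y_i)$.
Let $\E'$ denote expectation under the model and the design in use.
Integrating the validity inequality against our measure gives
$\E'[X\one\{U\ge k\}]\ge(1-\alpha)\E'X$. Hence
$\P\{U\ge k\}\ge1-\alpha-2\E'|X-1|$, and \eqref{eq:ratio} finishes the proof.
\end{proof}

\paragraph{2. Networks.}
An \emph{$N$-port network of length $k$} has two ingredients. The first is a
random graph on a fixed set of units, independent of the data, with degrees
at most $D$. It has $N$ input units and $N$ output units, all distinct and of
degree at most $D-1$. The second is an $N\times N$ random matrix $\Lambda$.
Given the graph, each entry $\Lambda(a,c)$ has the form \eqref{eq:form} and
involves only units of the network, with $B$ ranging over paths from input
$a$ to output $c$ that have at least $k$ units. The network is \emph{plain}
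if the weights $g_B$ depend only on the graph. Its \emph{size} is its number
of units. Write
\[
u(a)=\avg_c\Lambda(a,c),\qquad v(c)=\avg_a\Lambda(a,c),\qquad
X=\avg_{a,c}\Lambda(a,c).
\]
For a random scalar, vector or matrix $F$, put
$\|F\|=(\E\avg|F|^\lambda)^{1/\lambda}$. The average is over the entries, and
the expectation includes the graph. Jensen's inequality gives
$\|X\|\le\|u\|\le\|\Lambda\|$ and $\|v\|\le\|\Lambda\|$.

To place two independent $N$-port networks \emph{in series}, draw an
independent uniform permutation $\sigma$ of $[N]$. Join output $j$ of the
first network to input $\sigma(j)$ of the second, and set
\[
(\Lambda*\Lambda')(a,c)=\frac1N\sum_{j=1}^N\Lambda(a,j)\,\Lambda'(\sigma(j),c).
\]
The result is a network, and it is plain if both factors are. Sizes and
lengths add. Averaging over $\sigma$ shows that the values of $\E X$
multiply. We claim that
\begin{equation}\label{eq:mix}
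\|\Lambda*\Lambda'-u\otimes v'\|\le\epsilon_N\|\Lambda\|\,\|\Lambda'\|,
\qquad
\epsilon_N:=2(N-1)^{-c_\lambda},\quad c_\lambda:=\min(1/\lambda,\,1-1/\lambda).
\end{equation}
To see this, consider the linear map
$F\mapsto N^{-1}\sum_jF(j,\sigma(j))-\avg F$, from $L^p$ of the uniform law
on $[N]^2$ to $L^p$ of the uniform law on permutations. Its norm is at most
$2$ for $p=1$ and $p=\infty$. For $p=2$, the variance of
$\sum_jF(j,\sigma(j))$ equals $(N-1)^{-1}$ times the sum of squares of the
doubly centred array \citep{hoeffding1951}, so the norm is at most
$(N-1)^{-1/2}$. By the Riesz--Thorin theorem, the norm for $p=\lambda$ is at
most $\epsilon_N$. Apply this to $F(j,j')=\Lambda(a,j)\Lambda'(j',c)$, take
$\lambda$th powers, and average over $a$, $c$ and the two networks. This
proves \eqref{eq:mix}.

\paragraph{3. A switch of constant size.}
As $s\to\infty$ through even values, there are $D$-regular graphs on $s$
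vertices with diameter at most $(1+o(1))\log_bs$ \citep{bollobas1982}. Fix an
integer $t$. In such a graph choose a maximal set of edges at pairwise
distance at least $t$. By maximality it has $P\ge c(D,t)\,s$ members, with
$c(D,t)>0$. Subdivide each chosen edge by two new vertices, an input and an
output. These have degree $2\le D-1$. A shortest path with $l$ edges contains
at most $l/t+1$ chosen edges. So, given $\eta>0$, if $t$ is large and then
$s$ is large, every input $a$ is joined to every output $c$ by a path
$B_{ac}$ with at most $(1+\eta)\log_bP$ vertices. Set
\[
\Gamma(a,c)=\frac1P\prod_{i\in B_{ac}}L_i .
\]
Since $\beta\ge1$, we have
$\sum_a\E\Gamma(a,c)^\lambda\le P^{1-\lambda+(1+\eta)\log_b\beta}$. By
\eqref{eq:beta}, the exponent is negative for small $\eta$. We can therefore
fix one such graph, called the \emph{switch}, for which
\begin{equation}\label{eq:switch}
\E\Gamma(a,c)=\frac1P\quad\text{for all }a,c,
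\qquad
\sum_a\E\Gamma(a,c)^\lambda\le8^{-\lambda}\quad\text{for all }c .
\end{equation}
From now on, constants may depend on the switch.

\paragraph{4. The first network.}

\begin{lemma}\label{lem:base}
For every multiple $N$ of $P$ there is a plain $N$-port network of size at
most $CN\log N$ with $\E X=1$ and $\|\Lambda\|\le C$.
\end{lemma}

\begin{proof}
A layer consists of $N/P$ disjoint switches. Extend $\Gamma$ by zero between
different switches, and give the layer the matrix $N\Gamma$. A layer has
$\E X=1$. Place $t=\lceil\log_2N\rceil+1$ independent layers in series, and
let $\Lambda^{(j)}$ be the matrix of the first $j$ layers. Fix an input $a$,
and put $x_j(c)=\Lambda^{(j)}(a,c)/N$. Then
\[
x_{j+1}(c)=\sum_{a'}x_j(\sigma^{-1}(a'))\,\Gamma(a',c),
\]
where $\sigma$, $\Gamma$ and $x_j$ are independent and the sum has $P$
nonzero terms. Let $|\cdot|_p$ be the usual $\ell^p$ norm, and write
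\[
s_j=(\E|x_j|_1^\lambda)^{1/\lambda},\qquad
y_j=(\E|x_j|_\lambda^\lambda)^{1/\lambda}\le s_j .
\]
By \eqref{eq:switch}, $|x_j|_1$ is a martingale with mean one. So $s_j$ is
nondecreasing, and $1\le s_1\le C$.

A sum of nonnegative numbers $t_1,\dots,t_P$ is at most the largest one plus
$P$ times the second largest. Hence
\[
\Bigl(\sum_it_i\Bigr)^\lambda
\le2^\lambda\sum_it_i^\lambda+(2P)^\lambda\sum_{i\ne i'}(t_it_{i'})^{\lambda/2}.
\]
Apply this to $x_{j+1}(c)$. For $a'\ne a''$, the mean over $\sigma$ of
$\{x_j(\sigma^{-1}(a'))\,x_j(\sigma^{-1}(a''))\}^{\lambda/2}$ is at most
$2(\avg x_j^{\lambda/2})^2$. Also
$\E\{\Gamma(a',c)\Gamma(a'',c)\}^{\lambda/2}\le1$ by Cauchy--Schwarz. Summing
over $c$ and using \eqref{eq:switch},
\[
\E\bigl[|x_{j+1}|_\lambda^\lambda\mid x_j\bigr]
\le4^{-\lambda}|x_j|_\lambda^\lambda+CN\bigl(\avg x_j^{\lambda/2}\bigr)^2 .
\]
For every $\eta>0$ and every nonnegative vector $x$,
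$(\avg x^{\lambda/2})^2\le\eta\avg x^\lambda+C_\eta(\avg x)^\lambda$. This
follows from Jensen's inequality if $\lambda\le2$, and from the inequalities
of H\"older and Young if $\lambda>2$. For small enough $\eta$, the last
display is therefore at most
$2^{-\lambda}|x_j|_\lambda^\lambda+CN^{1-\lambda}|x_j|_1^\lambda$. It follows
that $y_{j+1}\le y_j/2+CN^{1/\lambda-1}s_j$. Dividing by $s_{j+1}\ge s_j$ and
iterating,
\begin{equation}\label{eq:spread}
y_j/s_j\le2^{1-j}+CN^{1/\lambda-1}.
\end{equation}

Given $x_j$ and $\sigma$, the increment $|x_{j+1}|_1-|x_j|_1$ is a sum of
independent centred terms, one for each switch. The $L^\lambda$ norm of each
term is at most $C$ times the sum of the $P$ entries of $x_j$ that enter the
switch. By \eqref{eq:mz}, the conditional $L^\lambda$ norm of the increment
is at most
\[
C|x_j|_{\lambda'}\le C|x_j|_1^{1-\theta}|x_j|_\lambda^{\theta},
\]
where $\theta\in(0,1]$ solves $1/\lambda'=1-\theta+\theta/\lambda$.
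H\"older's inequality now gives $s_{j+1}\le s_j\{1+C(y_j/s_j)^\theta\}$. By
\eqref{eq:spread}, $\sum_{j\le t}(y_j/s_j)^\theta$ is bounded uniformly in
$N$. So $s_t\le C$, and \eqref{eq:spread} gives $y_t\le CN^{1/\lambda-1}$.
Finally,
$\E\avg_c\Lambda^{(t)}(a,c)^\lambda=N^{\lambda-1}y_t^\lambda\le C$ for every
input $a$.
\end{proof}

\paragraph{5. Parallel composition.}
Let $R\to\infty$ through the integers, and put
\[
a_0=\lceil(\lambda+3)/c_\lambda\rceil,\qquad
J=\lfloor R^{\lambda-1}/(\log R)^{3\lambda}\rfloor .
\]
Call a sequence of networks, indexed by $R$, \emph{good} if for all large $R$
\[
N\ge R^{a_0},\qquad\E X\ge\tfrac12,\qquad\|X\|=O(1),\qquad
\|\Lambda\|\le(\log R)^{O(1)} .
\]
When $\lambda\le2$, we also require the networks to be plain with $\E X=1$.
Lemma~\ref{lem:base} with $N=PR^{a_0}$ gives a good sequence.

Take $R$ independent copies of a good network, with matrices $\Lambda_l$ and
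averages $X_l$. Their disjoint union has $RN$ ports. Give it the block
diagonal matrix $\Lambda^\parallel$ with blocks $R^2\omega_l\Lambda_l$, where
$\omega_l\ge0$ depends only on the copies other than the $l$th. This is a
network of the same length, and $X^\parallel=\sum_l\omega_lX_l$. We choose the
weights so that
\begin{equation}\label{eq:parallel}
\omega_l\le\frac{(\log R)^2}{R},\qquad
\E X^\parallel\ge1-o(1/J),\qquad
\E(X^\parallel)^\lambda\le1+o(1/J).
\end{equation}

If $\lambda\le2$, take $\omega_l=1/R$. The network stays plain and
$\E X^\parallel=1$. We have $(1+y)^\lambda\le1+\lambda y+C|y|^\lambda$ for
$y\ge-1$. Together with \eqref{eq:mz}, this gives
$\E(X^\parallel)^\lambda\le1+CR^{1-\lambda}$, which proves
\eqref{eq:parallel}.

If $\lambda>2$, equal weights leave a variance of order $1/R$, which is too
large. Put $R_0=R/(\log R)^2$ and
\[
t_l=\min(X_l/R_0,1),\qquad
\omega_l=\frac1{R_0}\int_0^1\prod_{l'\ne l}(1-st_{l'})\,ds\le\frac1{R_0}.
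\]
These weights come from the selection probabilities of the permute-and-flip
rule \citep{mckenna2020}. Differentiating $\prod_l(1-st_l)$ in $s$ shows that
$\sum_lR_0t_l\,\omega_l=1-\prod_l(1-t_l)$. Since $X_l=R_0t_l+(X_l-R_0)_+$,
\[
1-\prod_l(1-t_l)\ \le\ X^\parallel\ \le\ 1+\sum_l(X_l/R_0-1)_+
\ \le\ \prod_l\max(1,X_l/R_0).
\]
For large $R$, $\E t_l\ge\E X/R_0-\E X^\lambda/R_0^\lambda\ge1/(4R_0)$. By
independence,
\[
\E X^\parallel\ge1-\exp\{-(\log R)^2/4\},\qquad
\E(X^\parallel)^\lambda\le(1+CR_0^{-\lambda})^R
\le\exp\{CR^{1-\lambda}(\log R)^{2\lambda}\}.
\]
This proves \eqref{eq:parallel} in the second case.

Let $K=\max\{1,(\log R)^2\|\Lambda\|\}$, which is at most a power of
$\log R$. In block $l$ the row and column averages of $\Lambda^\parallel$ are
$R\omega_lu_l$ and $R\omega_lv_l$, and the diagonal blocks make up a fraction
$1/R$ of the entries. Thus, in both cases,
\begin{equation}\label{eq:norms}
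\|u^\parallel\|\le K,\qquad\|v^\parallel\|\le K,\qquad
\|\Lambda^\parallel\|\le RK .
\end{equation}

\paragraph{6. Series composition.}
Place $J$ independent copies of the parallel network in series. In this part,
$\Lambda_j,u_j,v_j,X_j$ refer to the $j$th copy, and
$\Lambda^{(j)},u^{(j)},X^{(j)}$ refer to the first $j$ copies in series. Put
$\epsilon=\epsilon_{RN}R^2K^2$. The choice of $a_0$ gives $J\epsilon\to0$.
Take $R$ so large that $J\ge2$, $2J\epsilon\le1$ and $4K\le R$, and that
$\|X_1\|^j\le2$ for all $j\le J$. The last condition is possible by
\eqref{eq:parallel}.

We show by induction that $\|\Lambda^{(j)}\|\le RK$. This holds for $j=1$ by
\eqref{eq:norms}. Suppose it holds up to some $j<J$. By \eqref{eq:mix}, for
each $l\le j$,
\[
\Lambda^{(l+1)}=u^{(l)}\otimes v_{l+1}+\Xi_l,\qquad\|\Xi_l\|\le\epsilon .
\]
Averaging over outputs gives $u^{(l+1)}=u^{(l)}X_{l+1}+\bar\Xi_l$ with
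$\|\bar\Xi_l\|\le\epsilon$. The error $\bar\Xi_l$ is independent of the
copies after the $(l+1)$th. Unrolling the recursion therefore gives
\begin{equation}\label{eq:unroll}
\|u^{(l)}-u_1X_2\cdots X_l\|\le2l\epsilon\le1,\qquad l\le j+1 .
\end{equation}
Hence $\|u^{(j)}\|\le2K+1\le3K$, and
$\|\Lambda^{(j+1)}\|\le3K^2+\epsilon\le4K^2\le RK$. This completes the
induction. It also shows that $\|\Lambda^{(J)}\|\le4K^2$.

Let $\Pi=X_1\cdots X_J$. Averaging \eqref{eq:unroll} over inputs gives
$\|X^{(J)}-\Pi\|\le2J\epsilon\to0$. By \eqref{eq:parallel},
$\E\Pi\ge1-o(1)$ and $\E\Pi^\lambda\le1+o(1)$. Thus $\E\psi(\Pi)\to0$ for the
nonnegative function $\psi(y)=y^\lambda-1-\lambda(y-1)$. By strict convexity,
for each $\eta>0$ there is $c_\eta>0$ with $\psi(y)\ge c_\eta|y-1|$ whenever
$y\ge0$ and $|y-1|\ge\eta$. So $\E|\Pi-1|\to0$. We conclude that
\begin{equation}\label{eq:close}
\E|X^{(J)}-1|\to0,\qquad\|X^{(J)}\|\le1+o(1).
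\end{equation}
The new sequence of networks is therefore good. Its size has been multiplied
by $RJ\le R^\lambda$, and its length by $J$.

\paragraph{7. Iteration.}
Fix an integer $h\ge1$. Start from Lemma~\ref{lem:base}, and apply parts~5
and~6 a total of $h$ times. For large $R$, the resulting network has size at
most $R^{a_0+1+\lambda h}$ and length at least $J^h=R^{(\lambda-1)h-o(1)}$.
By \eqref{eq:close} it satisfies $\E|X-1|\to0$. Fix a realisation of its
graph for which the conditional mean of $|X-1|$ is at most $\E|X-1|$.

Given $n$, take $R=\lfloor(n/2)^{1/(a_0+1+\lambda h)}\rfloor$, and add
isolated units to obtain a graph $G_n$ on $[n]$. If $\gamma\le1$, the network
is plain. If $\gamma>1$, Assumption~\ref{ass:sym} holds. In either case
Lemma~\ref{lem:realise} applies, with $\eta=1/2$ and
\[
k=n^{(\lambda-1)h/(a_0+1+\lambda h)-o(1)} .
\]
As $h\to\infty$, the exponent tends to $(\lambda-1)/\lambda=\gamma/(1+\gamma)$.
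Taking $h$ large in terms of $\varepsilon$ proves the theorem. \qed

\begin{remark}\label{rem:conditional}
Under the Bernoulli design, call $U$ \emph{conditionally valid} if its
coverage is at least $1-\alpha$ given the assignments of the affected units.
The proof of Theorem~\ref{thm:validity} uses only the assignments of
unaffected units, so $\widehat U$ has this property. For such bounds
Lemma~\ref{lem:realise} needs no symmetry. Indeed, fix $B$, the outcomes in
$B$, and the data outside $B$. Choose the unobserved potential outcomes so
that $B$ is exactly the unaffected set. Then $U\ge k$ with probability at
least $1-\alpha$ over $Z_B$. Multiplying by $g_B$, integrating and summing
over $B$ gives $\E[X\one\{U\ge k\}]\ge(1-\alpha)\E X$, as before. So among
conditionally valid bounds, the exponent $\kappa_*$ is optimal in every
homogeneous model.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:phases}}

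\begin{proof}
\textbf{1. Upper bounds.}
Apply Theorems~\ref{thm:validity} and~\ref{thm:upper} with
$\cA=\{\emptyset\}$, $b=D-1$ and $C_G=2$. Part (a) gives the upper bound in
(i). If $\gamma_*<\infty$, part (b) applies to every $\gamma>\gamma_*$ and
gives the upper bound in (ii). In the remaining cases use $\widehat U\le n$.

\textbf{2. Logarithmic and linear lower bounds.}
Since $1-\alpha>\zeta$, it suffices to find graphs on which every valid $U$
has $\P\{U\ge k\}\ge1-\alpha-o(1)$; then $\mathcal U_n\ge k$ for large $n$.
Draw the pairs $(Y_i(0),Y_i(1))$ independently from a maximal coupling of
$f_0$ and $f_1$. The law of the observed data is unchanged, and each unit is
unaffected independently with probability $\rho(\infty)>0$. With $K_0$
computed under this coupling, validity gives
$\P\{U\ge k\}\ge(1-\alpha)\P\{K_0\ge k\}$.

On a path, split the units into blocks of length $k=\lfloor c\log n\rfloor$.
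For small $c>0$ we have $\lfloor n/k\rfloor\rho(\infty)^k\to\infty$, so
$\P\{K_0\ge k\}\to1$. Thus $\mathcal U_n\gtrsim\log n$ in every case.

Site percolation with retention probability above $1/(D-1)$ on a uniformly
random $D$-regular graph has a component with at least $cn$ vertices, for
some $c>0$, with probability tending to one
\citep{fountoulakis2007,janson2009}. Fix realisations of the graph for which
the conditional probability tends to one, adding an isolated unit when $n$ is
odd. This proves (iii).

\textbf{3. Polynomial lower bound.}
Suppose $\gamma_*>0$. Every $\gamma\in(0,\gamma_*)$ has $b\rho(\gamma)>1$.
Apply Theorem~\ref{thm:lower} and let $\varepsilon\downarrow0$. Under
Assumption~\ref{ass:sym}, let $\gamma\uparrow\gamma_*$. Otherwise let
$\gamma\uparrow\min(\gamma_*,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:er}}

\begin{proof}
\textbf{1. Upper bound.}
A list of $m$ distinct units and a sequence of attachment positions specify
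$m-1$ edges. By \eqref{eq:shapes}, the expected number of skeletons with $m$
units is at most $n^m(b/n)^{m-1}r^s(1-1/r)^{-m}$. So \eqref{eq:count} holds
in expectation, with $C_G=1$. Fix $\gamma>\gamma_*$. Parts~2 and~4 of
Appendix~\ref{app:upper} give $\E M\le C\log n$, with the expectation now
including the graph. With probability tending to one, $M\le\log^2n$ and all
degrees are at most $\log n$. Then \eqref{eq:reversal} is at most
$n^{\gamma/(1+\gamma)}(\log n)^{O(1)}$. Let $\gamma\downarrow\gamma_*$.

\textbf{2. A planted path.}
We use a truncated second moment argument; compare \citet{massoulie2019} for
paths without outcomes. Fix $\gamma<\min(\gamma_*,1)$ with $\gamma>0$, and
let $k=o(n^{\gamma/(1+\gamma)})$. Define $L_i$ and $\beta<b^\gamma$ as in
\eqref{eq:beta}. Put $p=b/n$ and $n'=\lfloor(1-\eta)n\rfloor$. Choose
$\eta>0$ so small that $b':=(n'-k)p$ has $\beta/(b')^\gamma$ bounded away
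from one for large $n$. Let
\[
X=\avg_B\ p^{-(k-1)}\one\{B\text{ is a path in }G\}\prod_{i\in B}L_i ,
\]
where $B$ ranges over lists of $k$ distinct units of $[n']$. Then $X$ is the
likelihood ratio of the following planted law $\widehat\P$. Draw $B$
uniformly, add its edges to $G$, and tilt the data of each $i\in B$ by $L_i$.

Let $\widehat X$ be the conditional mean of $X$ under $\widehat\P$, given $B$
and the data on $B$. If $\mathrm{ov}(B,B')$ is the number of edges shared by
$B$ and $B'$, then
\[
\widehat X=\avg_{B'}\ p^{-\mathrm{ov}(B,B')}\prod_{i\in B\cap B'}L_i .
\]
The shared units and edges form a collection of disjoint subpaths $I$ of $B$.
A uniform $B'$ contains a given collection with probability at most
$\prod_I2k(n'-k)^{-|I|}$, by choosing a position and a direction for each
subpath. Summing over collections,
\[
\widehat X\le\exp(S),\qquad
S:=2kp\sum_I(b')^{-|I|}\prod_{i\in I}L_i ,
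\]
where $I$ now ranges over all subpaths of $B$.

\textbf{3. Truncation.}
Since $\gamma\le1$ and $\widehat\E L_i^\gamma=\beta$ for $i\in B$,
\[
\widehat\E S^\gamma\le(2kp)^\gamma\,k\sum_{m\ge1}\{\beta/(b')^\gamma\}^m
=O(k^{1+\gamma}/n^\gamma)\to0 .
\]
So there are $\eta_n\to0$ such that $\Omega=\{\widehat X\le1+\eta_n\}$ has
$\widehat\P(\Omega)\to1$. This event depends only on $B$ and the data on $B$.
Obtain $X'\le X$ by multiplying the term for each $B$ by the indicator of
$\Omega$. Then
\[
\E X'=\widehat\P(\Omega)\to1,\qquad
\E(X')^2\le\E[X'X]=\widehat\E[\one_\Omega\widehat X]\le1+\eta_n .
\]
Thus $X'\to1$ in $L^2$ and $\E(X-X')\to0$, so $\E|X-1|\to0$. Given $G$, the
variable $X$ has the form \eqref{eq:form} with constant weights. Apply
Lemma~\ref{lem:realise} to each graph and average over $G$. Letting
$\gamma\uparrow\min(\gamma_*,1)$ completes the proof.
\end{proof}

\end{document}
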